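# Testing Principal Components Under Cone Constraints: When the Tracy–Widom Law Holds

Claude

*Autonomous unpublished manuscript*

## Abstract

The significance of a leading principal component is assessed with the Tracy–Widom law. If the component must lie in a convex cone, for instance because of sign or order restrictions, the statistic is no longer an eigenvalue, and it has not been known when this calibration survives. We answer this question for all closed convex cones, for the Gaussian orthogonal ensemble and for both extreme singular values of a Gaussian matrix. Let $\delta$ and $\tau^2$ be the mean and variance of the intrinsic volume distribution of the cone. We show that the constrained statistic is within $O((\tau+\log\delta)/\sqrt\delta)$, in mean, of the ordinary statistic of the same matrix on an explicit subspace. It has a Tracy–Widom limit if and only if $\tau=o(\delta^{1/3})$. The proof applies an active-set argument from selective inference along a path of cones that ends at a subspace. The same argument gives a finite-sample test that is valid at any local optimum.

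## 1 Introduction

Principal component analysis is a standard tool in genetics, signal processing and finance. Before a component is interpreted, one has to decide whether noise alone could have produced it. In high dimensions this decision rests on Johnstone's theorem [1]: under the null hypothesis, the largest sample eigenvalue asymptotically follows the law of Tracy and Widom [2].

Often something is known about the direction of interest. Some loadings may be non-negative, or the loadings may obey order restrictions. One then maximizes over a convex cone [3, 4, 5]. The corresponding minimum, the smallest conic singular value, governs the stability of convex recovery methods and the conditioning of conic programs [6, 7].

Calibrating such statistics is difficult. Eigenvalue formulas do not apply, and even computing the statistic is NP-hard in the worst case [8]. Gaussian comparison and concentration inequalities [9] give bounds with slack of order one, whereas Tracy–Widom fluctuations in dimension $\delta$ have order $\delta^{-1/6}$. One can learn the direction on one part of the sample and test it on the other, but this leaves less data for both tasks.

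We ask *for which cones the Tracy–Widom law remains the null distribution of the optimized statistic*. We give a necessary and sufficient condition (Theorem 3). Sufficiency comes from a stronger, non-asymptotic result: the cone can be replaced by a fixed subspace, with the same matrix, at a cost that can be far below the Tracy–Widom scale (Theorem 2). Our starting point is the argument that Kübler, Jitkrittum, Schölkopf and Muandet [10] use for linear statistics. Given the active set, the optimized statistic is an unconstrained statistic on the active coordinates, and the selection depends only on directions that are independent of its value.

## 2 Preliminaries

This section fixes the null models and collects the facts about cones that we use. A *cone* is a closed convex cone other than $\{0\}$. We write $\Pi_C$ for the Euclidean projection onto $C$, $C^\circ$ for the polar cone, $S$ for the unit sphere, and $g$ for a standard Gaussian vector.

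**Null models.** Let $W$ be an $n\times n$ matrix from the Gaussian orthogonal ensemble, with variance $1$ off the diagonal and $2$ on it. Let $G$ be an $m\times n$ matrix of independent standard normal entries. For $x\in S$ we consider
$$
\text{(GOE)}\ \ H(x)=\tfrac12x^\top Wx,\qquad \text{(max)}\ \ H(x)=\|Gx\|,\qquad \text{(min)}\ \ H(x)=-\|Gx\|.
$$
Model (max) is principal component analysis of $m$ white-noise observations. In each model $H$ is an increasing function of $x^\top Ax$, with $A=W$, $G^\top G$ and $-G^\top G$ respectively. The statistic is
$$
T(C):=\max_{x\in C\cap S}H(x).
$$

Let $T_k$ have the law of $T(E)$ for a $k$-dimensional subspace $E$, and let $T_0=-\infty$. With $\epsilon=0,1,-1$ in the three models, put
$$
\mu_k=\epsilon\sqrt m+\sqrt k,\qquad \gamma_k=\tfrac12\big(k^{-1/2}+\epsilon m^{-1/2}\big)^{1/3}.
$$
We say that $k\to\infty$ *proportionally* if in addition $k/m$ has a limit in $(0,\infty)$ for (max), or in $(0,1)$ for (min). For (GOE) there is no further condition. In this regime [1, 2, 11],
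$$
(T_k-\mu_k)/\gamma_k\overset d\to \mathrm{TW},\tag{1}
$$
where $\mathrm{TW}$ has the Tracy–Widom law with parameter $\beta=1$.

**Conic intrinsic volumes.** For a polyhedral cone $C\subseteq\mathbb R^n$, the *active face* of $x\in C$ is the face whose relative interior contains $x$. The intrinsic volume $v_k(C)$ is the probability that the active face of $\Pi_Cg$ has dimension $k$. This definition extends continuously to all cones [12, 13]. Let $V$ be independent of everything else, with $\mathbb P(V=k)=v_k(C)$, and set
$$
\delta=\mathbb EV,\qquad \tau^2=\operatorname{Var}V,\qquad M_C=\mathbb E\big[(\Pi_Cg)\,g^\top\big].
$$
We use four known facts.

- **(F1)** $\delta=\mathbb E\|\Pi_Cg\|^2$ and $\tau^2\le2\min(\delta,n-\delta)$ [13].
- **(F2)** $M_C$ is symmetric, $0\preceq M_C\preceq I$, $\operatorname{tr}M_C=\delta$, and $\operatorname{tr}(M_C-M_C^2)\le\frac32\tau^2$ [14, Section 1.5, (1.21)].
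- **(F3)** Along any sequence of cones with $\tau\to\infty$, $(V-\delta)/\tau\overset d\to\mathcal N(0,1)$ [14, Theorem 1.1].
- **(F4)** For a fixed unit vector $e$, the Sudakov–Fernique and Gordon inequalities [9] give $\mathbb EH(e)\le\mathbb ET(C)\le\mathbb EH(e)+\sqrt\delta$. Moreover, $T(C)$ is a $1$-Lipschitz function of independent standard normal variables.

## 3 Cone-constrained spectral tests

For a linear statistic, exactly one face satisfies the optimality conditions when the optimum is positive. This is why conditioning on the active set gives an exact chi law in [10]. Our objective is not concave, and several faces may satisfy the conditions at once. However, a generic quadratic form has exactly two local maxima on the sphere of a subspace. We first show that the argument therefore survives with a factor of two. We then apply it to derivatives of the statistic, where a constant factor is harmless.

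### 3.1 Testing with the active face

**Theorem 1.** *In each of the three models, the following statements hold for every Borel set $B\subseteq\mathbb R\setminus\{0\}$.*

1. *Let $C$ be polyhedral and $k\ge1$. The expected number of local maximizers of $H$ on $C\cap S$ with value in $B$ and a $k$-dimensional active face is $2v_k(C)\,\mathbb P(T_k\in B)$.*
2. *For every cone $C$ and every $t\in\mathbb R$,*
$$
\mathbb P(T(C)\in B)\le2\,\mathbb P(T_V\in B),\qquad \mathbb P(T(C)\ge t)\ge\mathbb P(T_V\ge t).
$$

The proof is in Appendix C. Excluding zero matters only in model (min), where $C$ may meet the kernel of $G$. Summing the first statement over $k$ and applying Markov's inequality gives a test.

**Corollary 1.** *Consider (GOE) or (max) and a polyhedral cone. Let $\hat x$ be any local maximizer, chosen from the data in any way, and let $\hat k$ be the dimension of its active face. Let $t_{k,\alpha}$ be the $(1-\alpha/2)$-quantile of $T_k$. Then $\mathbb P(H(\hat x)>t_{\hat k,\alpha})\le\alpha$.*

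This test uses the full sample and needs neither the global optimum nor the intrinsic volumes. For non-negative loadings, $\hat k$ is the number of non-zero entries of $\hat x$.

### 3.2 Replacing the cone by a subspace

Theorem 1 does not identify a limit law, even when $V$ is nearly constant. To obtain one we compare $C$ with a subspace. Let $L$ be spanned by orthonormal eigenvectors of $M_C$ belonging to its $\lceil\delta\rceil$ largest eigenvalues. This subspace does not depend on the data.

**Theorem 2.** *Let $C$ be any cone with $\delta\ge2$. In model (min), assume $m\ge(1+\eta)\delta$ for some $\eta>0$. Then*
$$
\mathbb E\,\big|T(C)-T(L)\big|\le c_0\,\frac{\tau+\log\delta}{\sqrt\delta}.
$$
*Both statistics are computed from the same matrix. The constant $c_0$ is absolute for (GOE) and (max), and depends only on $\eta$ for (min).*

The bound does not involve the ambient dimension. To prove it, we add one coordinate and join $C\times\mathbb R_+$ to $L\times\mathbb R_+$ by the convex cones
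$$
K_\theta=\big\{(u\cos\theta+v\sin\theta,\ z):\ u\in C,\ v\in L,\ z\ge\|u\sin\theta-v\cos\theta\|\big\},\quad 0\le\theta\le\tfrac\pi2.\tag{2}
$$
The derivative of $T(K_\theta)$ in $\theta$ is controlled by the maximizer and the gradient there. By the active-face argument, these two vectors behave like the projections of one Gaussian vector onto $K_\theta$ and its polar, up to a factor of two in probability. The derivative then turns out to be governed by $\|\Pi_Cg-\Pi_Lg\|/\sqrt\delta$, and (F2) bounds this in terms of $\tau$. Appendix A gives the details.

Theorems 1 and 2 together settle our question.

**Theorem 3.** *Fix one of the three models, and consider any sequence of cones with $\delta\to\infty$ proportionally. The following statements are equivalent.*

1. *$\tau=o(\delta^{1/3})$.*
2. *$(T(C)-\mu_\delta)/\gamma_\delta\overset d\to\mathrm{TW}$.*
3. *$(T(C)-b)/a\overset d\to\mathrm{TW}$ for some deterministic sequences $a>0$ and $b$.*

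The proof is in Appendix B. Below the threshold, the usual largest-root test has asymptotically exact level once the dimension is replaced by $\delta$. Otherwise no deterministic centering and scaling restores the Tracy–Widom law.

## 4 Related work

Decomposing a Gaussian projection according to its active face goes back to chi-bar-square theory [15]. Tests with data-dependent degrees of freedom are studied in [16] and in the works cited there. We follow the formulation of Kübler et al. [10], which separates the value, the direction within the active subspace, and the gradient in the inactive coordinates. All these works concern linear statistics.

Counting critical points face by face is also the basis of the tube and Euler characteristic methods [17, 18]. Kuriki [5] applied these to inequality-restricted canonical correlation and obtained approximations to the upper tail. The first part of Theorem 1 is a count of this type, restricted to local maxima.

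In high dimensions, Montanari and Richard [3] determined the first-order behavior of non-negative principal component analysis, and Deshpande et al. [4] studied estimation over general cones. Amelunxen and Lotz [7] developed comparison inequalities for conically restricted singular values. Thrampoulidis and Hassibi [19] listed even the first-order exactness of Gordon-type bounds on the smallest conic singular value as open. These results do not reach the scale $\delta^{-1/6}$. We know of no earlier Tracy–Widom theorem for a general class of cones.

Kabluchko [14], extending Goldstein et al. [20], proved (F2) and (F3). He also showed that $\tau$ is comparable to the mean-square distance between $\Pi_Cg$ and the best projection onto a subspace. Theorem 2 carries this approximation over from Gaussian vectors to extreme eigenvalues. The path (2) is a conic version of the proximal average [21].

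Two known transitions have exponents that match ours. The maximum of a GOE form on the sphere leaves the Tracy–Widom regime under an external field of strength $n^{-1/6}$ [22, 23]. The top eigenvalue of a Wigner matrix decorrelates from that of a minor once about $n^{2/3}$ coordinates are removed [24].

## 5 Examples

We illustrate the results on three families of cones. All statements in this section follow from the theorems, and no simulations are involved.

**Sign restrictions.** Let $C=\mathbb R^{n-N}\times\mathbb R_+^N$. Then $\delta=n-N/2$ and $\tau^2=N/4$. The matrix $M_C$ is diagonal, with entries $1$ on the free coordinates and $1/2$ on the others. Thus prescribing the signs of $N$ loadings has the same effect as deleting $\lfloor N/2\rfloor$ of those variables, up to an error $O((\sqrt N+\log n)/\sqrt n)$. The Tracy–Widom law holds exactly when $N=o(n^{2/3})$. In particular it fails for fully non-negative components, where Corollary 1 still applies.

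**Arbitrary linear restrictions.** If $C$ is defined by $N$ homogeneous linear inequalities, then $\delta\ge n-N$, so $\tau^2\le2N$ by (F1). The law holds whenever $N=o(n^{2/3})$, whatever the angles between the restrictions.

**Stochastic ordering.** Let $C$ consist of the vectors with sum zero and non-negative partial sums. This cone has $n-1$ facets and contains no line. It is the polar of the monotone cone, so $n-\delta=\sum_{j\le n}1/j$ [12]. Hence $\tau^2=O(\log n)$, the error in Theorem 2 is $O(\log n/\sqrt n)$, and the law holds. The number of constraints alone therefore does not decide the question.

## 6 Conclusion

A cone-constrained extreme eigenvalue has Tracy–Widom fluctuations precisely when the variance of the intrinsic volumes is $o(\delta^{2/3})$. In that case it is asymptotically an ordinary eigenvalue on a known subspace. Outside this range, Theorem 1 bounds the distribution, but we do not identify its limit. We also do not know whether the logarithm in Theorem 2 is needed. The proofs rely on rotational invariance and do not cover general independent entries.

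## Broader impact

The results indicate when familiar significance thresholds remain appropriate under structural constraints. They assume isotropic Gaussian noise of known variance, and this assumption should be checked in applications.

## Appendix A: Proof of Theorem 2

The proof has three ingredients. Lemma 1 compares a maximizer and its gradient with a Gaussian vector. Lemma 2 bounds the derivative of the statistic along the path (2), and Lemma 3 removes the extra coordinate at both ends. We deduce the theorem first and prove the lemmas afterwards.

**Notation:**

- The symbol $\lesssim$ hides constants with the same dependence as $c_0$. A probability is *exponentially small* if it is $\lesssim e^{-\kappa\delta}$ for such a constant $\kappa>0$.
- For $x\in S$ with $H(x)\ne0$, $R(x)$ is the gradient of $H$ along the sphere. It equals $Wx-(x^\top Wx)x$ in (GOE), and $\epsilon\,(G^\top Gx/\|Gx\|-\|Gx\|x)$ otherwise.
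- $f(\xi)=\Pi_C\xi-\Pi_L\xi$ and $\Phi(\xi)=\langle f(\xi),\xi\rangle=\|\Pi_C\xi\|^2-\|\Pi_L\xi\|^2$. The map $f$ is $2$-Lipschitz and $\nabla\Phi=2f$.
- We extend $W$ or $G$ to the same model in dimension $n+1$, and put $U(\theta)=T(K_\theta)$.

**Lemma 1.** *Let $K$ be a cone in any dimension. On an enlarged probability space there are a maximizer $X$ of $H$ on $K\cap S$ and a random $\rho>0$ with the following properties. On $\{T(K)\ne0\}$, the vector $\Xi=\rho X+R(X)$ satisfies $\Pi_K\Xi=\rho X$. For all measurable $\varphi\ge0$,*
$$
\mathbb E\big[\varphi(\Xi);\,T(K)\ne0\big]\le2\,\mathbb E\varphi(g).
$$

**Lemma 2.** *Each $K_\theta$ is a cone, and $U$ is Lipschitz for every realization of the matrix. Suppose that $U$ is differentiable at $\theta\in(0,\pi/2)$ and $U(\theta)\ne0$. Let $X$ be a maximizer on $K_\theta\cap S$, let $\rho>0$, and write $\rho X+R(X)=(\xi,\zeta)\in\mathbb R^n\times\mathbb R$. Then*
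$$
|U'(\theta)|\le\|\Pi_C\xi\|+\|\Pi_C(-\xi)\|+\|\Pi_L\xi\|+|\zeta|,\tag{3}
$$
$$
\rho\,|U'(\theta)|\le|\Phi(\xi)|+3\|f(\xi)\|\,|\zeta|+4\zeta^2/\cos\theta.\tag{4}
$$

**Lemma 3.** *For $D\in\{C,L\}$ and all sufficiently large $\delta$, $\ \mathbb E|T(D\times\mathbb R_+)-T(D)|\lesssim\delta^{-1/2}$.*

*Proof of Theorem 2.* By (F4) the left side is $\lesssim\sqrt\delta$, so we may assume that $\delta$ is large.

We first bound $d^2:=\mathbb E\|f(g)\|^2$. Let $\ell=\lceil\delta\rceil$, and let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $M_C$. Then
$$
d^2=\delta+\ell-2\sum_{i\le\ell}\nu_i=\Sigma_1+\Sigma_2,\qquad \Sigma_1=\sum_{i\le\ell}(1-\nu_i),\quad \Sigma_2=\sum_{i>\ell}\nu_i .
$$
We have $\Sigma_1-\Sigma_2=\ell-\delta\in[0,1)$. If $\nu_\ell\ge1/2$, then $\Sigma_1\le2\sum_i\nu_i(1-\nu_i)$. Otherwise the same bound holds for $\Sigma_2$. Thus (F2) gives $d^2\le6\tau^2+1$. Also $|\mathbb E\Phi(g)|<1$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\Phi(g)\le4d^2$. Hence $\mathbb E|\Phi(g)|\le1+2d$.

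Next we bound the projection onto $K_\theta$ from below. Write $c=\cos\theta$ and $s=\sin\theta$. In (2), take $u=c\,\Pi_C\xi$, $v=s\,\Pi_L\xi$ and the smallest admissible $z$. The resulting point $Y\in K_\theta$ satisfies
$$
\|Y\|^2=\langle(\xi,0),Y\rangle=c^2\|\Pi_C\xi\|^2+s^2\|\Pi_L\xi\|^2 .
$$
Therefore $\|\Pi_{K_\theta}(\xi,0)\|\ge\|Y\|$, and
$$
\|\Pi_{K_\theta}(\xi,\zeta)\|\ge\min(\|\Pi_C\xi\|,\|\Pi_L\xi\|)-|\zeta| .
$$
Both norms on the right are $1$-Lipschitz in $\xi$ and have Gaussian second moment at least $\delta$. So for standard Gaussian $(\xi,\zeta)$, the event $\|\Pi_{K_\theta}(\xi,\zeta)\|<\sqrt\delta/2$ has exponentially small probability.

Let $J(\theta)=|U'(\theta)|$ where the derivative exists and $U(\theta)\ne0$, and let $J(\theta)=0$ elsewhere. Fix $\theta$ and take $X,\rho$ from Lemma 1, so that $\rho=\|\Pi_{K_\theta}\Xi\|$. Under the Gaussian measure, the right side of (3) has $L^2$ norm $\lesssim\sqrt\delta$. Hence $\mathbb EJ(\theta)\lesssim\sqrt\delta$. For a sharper bound, use (4) when $\rho\ge\sqrt\delta/2$, and use (3) with the Cauchy–Schwarz inequality otherwise. Lemma 1 then gives
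$$
\mathbb EJ(\theta)\lesssim\frac{d+1/\cos\theta}{\sqrt\delta}.
$$

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Using the sharper bound where $\cos\theta\ge1/\delta$, and the first bound on the remaining interval of length $\lesssim1/\delta$, we obtain
$$
\mathbb E|U(\pi/2)-U(0)|\le\int_0^{\pi/2}\mathbb EJ(\theta)\,d\theta\lesssim\frac{d+\log\delta}{\sqrt\delta}.
$$
Since $K_0=C\times\mathbb R_+$ and $K_{\pi/2}=L\times\mathbb R_+$, Lemma 3 completes the proof. ∎

### A.1 Proof of Lemma 1

Let $x$ be a local maximizer on $K\cap S$ with $H(x)\ne0$. Differentiating along $(x+ty)/\|x+ty\|$ for $y\in K$ gives $R(x)\in K^\circ$. Also $R(x)\perp x$. Hence $\Pi_K(\rho x+R(x))=\rho x$ for all $\rho>0$.

*One subspace.* Fix a subspace $E$ of dimension $k\ge1$, with $k\le m$ in model (min). Local maximizers of a quadratic form on a sphere are top eigenvectors, and the top eigenvalue of the compression $A_E$ is almost surely simple. So $H$ has exactly two local maximizers on $E\cap S$. Choose one of them, $X_E$, by a fair coin.

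By rotational invariance, $X_E$ is uniform on $E\cap S$ and independent of its value $H(X_E)\sim T_k$. The gradient $R(X_E)$ lies in $E^\perp$ and equals
$$
\Pi_{E^\perp}WX_E\qquad\text{or}\qquad \epsilon\,\Pi_{E^\perp}G^\top\frac{GX_E}{\|GX_E\|}.
$$
The block $\Pi_{E^\perp}W\Pi_E$ is independent of $\Pi_EW\Pi_E$, and $G\Pi_{E^\perp}$ is independent of $G\Pi_E$. Thus $R(X_E)$ is standard Gaussian in $E^\perp$ and independent of $(X_E,H(X_E))$. If $\rho_k\sim\chi_k$ is independent of the data and the coin, it follows that
$$
\rho_kX_E+R(X_E)\ \text{ is standard Gaussian and independent of }H(X_E).\tag{5}
$$
In model (min) with $k>m$, all local maximizers on $E\cap S$ have value zero. Such subspaces play no role below.

*Polyhedral cones.* For a face $F$ with span $E$, let $N_F=K^\circ\cap E^\perp$. The sets $\operatorname{ri}F+N_F$ partition the space according to the active face of the projection onto $K$. A local maximizer $x$ with active face $F$ and non-zero value is one of $\pm X_E$, and it satisfies $\rho_kx+R(x)\in\operatorname{ri}F+N_F$. By (5), for measurable $\psi\ge0$,
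$$
\mathbb E\sum_x\psi\big(H(x),\rho_kx+R(x)\big)\le2\,\mathbb E\big[\psi(T_k,g);\ T_k\ne0,\ \Pi_Kg\in\operatorname{ri}F\big].\tag{6}
$$
Here the sum runs over these local maximizers, and $T_k$ is independent of $g$. Now choose a global maximizer $X$ measurably, and set $\rho=\rho_k$, where $k$ is the dimension of its active face. Summing (6) over the faces proves the lemma for polyhedral cones.

*General cones.* Take increasing polyhedral cones $K_j\subseteq K$ with dense union, and let $X_j,\rho^{(j)}$ be as above. Then $T(K_j)\uparrow T(K)$. Each $\rho^{(j)}$ is one of finitely many chi variables, so these variables are tight in $(0,\infty)$. Along a subsequence, the matrix, $X_j$ and $\rho^{(j)}$ converge jointly in law. In the limit, $X\in K\cap S$ and $H(X)=T(K)$.

The vector $\Xi$ is a continuous function of the matrix, $X$ and $\rho$ on the open set $\{H(X)\ne0\}$. The portmanteau theorem therefore gives $\mathbb P(\Xi\in B,\ T(K)\ne0)\le2\mathbb P(g\in B)$ for open $B$. Outer regularity extends this to Borel sets. ∎

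### A.2 Proof of Lemma 2

Write $c=\cos\theta$ and $s=\sin\theta$. For $(u,v)\in C\times L$, put
$$
x=cu+sv,\quad y=su-cv,\qquad\text{so that}\qquad u=cx+sy,\quad v=sx-cy .
$$
This change of variables is an isometry. The triples $(x,y,z)$ with $\|y\|\le z$ form a closed convex cone, and $K_\theta$ is obtained by dropping $y$. It is convex, and it is closed because $z$ bounds $\|y\|$.

Given $Y=(x,z)\in K_\theta$, keep $(u,v)$ fixed and replace $\theta$ by $\theta+t$. This defines $x(t)$ and $y(t)$, with $x'(0)=-y$ and $y'(0)=x$. The point
$$
Y(t)=\big(x(t),\ z+\|y(t)\|-\|y\|\big)
$$
belongs to $K_{\theta+t}$, and $\|Y(t)-Y\|\le|t|\,\|Y\|$. Since $H$ is Lipschitz on $S$, so is $U$.

Now take $Y=\rho X=(x,z)$. If $y=0$, then $x\in C\cap L$, so $Y$ belongs to every cone of the path. In that case $\theta$ minimizes $U$, and $U'(\theta)=0$. Assume from now on that $y\ne0$.

*Optimality conditions.* Write $R(X)=(r,-q)$. This vector lies in $K_\theta^\circ$ and is orthogonal to $Y$. Testing it against $(0,1)$ and $(x,\|y\|)$ gives $q\ge0$ and $q(z-\|y\|)=0$. Define
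$$
w=q\,y/\|y\|,\qquad \omega=y-w .
$$
We have $\xi=x+r$ and $\zeta=z-q$. If $q>0$, then $\|\omega\|=|z-q|$. If $q=0$, then $\|\omega\|=\|y\|\le z$. In both cases
$$
\|\omega\|\le|\zeta|.\tag{7}
$$

The function $(u',v')\mapsto\langle r,cu'+sv'\rangle-q\|su'-cv'\|$ is non-positive on $C\times L$ and vanishes at $(u,v)$. Its gradient there, $(cr-sw,\ sr+cw)$, therefore lies in the normal cone of $C\times L$ at $(u,v)$. Adding the gradient to $(u,v)$ and projecting gives
$$
u=\Pi_C(c\xi+s\omega),\qquad v=\Pi_L(s\xi-c\omega).\tag{8}
$$

*The derivative.* We have $U(\theta+t)\ge H(Y(t)/\|Y(t)\|)$, with equality at $t=0$. Both sides are differentiable there, so their derivatives agree:
$$
\rho\,U'(\theta)=\langle R(X),Y'(0)\rangle=-\langle r,y\rangle-\langle w,x\rangle=-\langle\xi,y\rangle+\langle x,\omega\rangle.\tag{9}
$$
The vectors $u$, $v$ and $x$ have norm at most $\rho$. Moreover $\pm\langle\xi,u\rangle\le\|u\|\,\|\Pi_C(\pm\xi)\|$ and $|\langle\xi,v\rangle|\le\|v\|\,\|\Pi_L\xi\|$. Together with (7) and (9), this proves (3).

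For (4), put $\xi_1=\xi+(s/c)\omega$. Then $c\xi+s\omega=c\xi_1$ and $c(s\xi-c\omega)=sc\,\xi_1-\omega$. Substituting (8) into (9) and using the symmetry of $\Pi_L$, we get
$$
\begin{aligned}
\rho\,U'(\theta)&=-\langle u,\,s\xi-c\omega\rangle+\langle v,\,c\xi+s\omega\rangle\\
&=-\langle f(\xi_1),\,c(s\xi-c\omega)\rangle
=-sc\,\Phi(\xi_1)+\langle f(\xi_1),\omega\rangle .
\end{aligned}
$$
By (7), $\|\xi_1-\xi\|\le a:=(s/c)|\zeta|$. Hence
$$
\|f(\xi_1)\|\le\|f(\xi)\|+2a,\qquad |\Phi(\xi_1)|\le|\Phi(\xi)|+2a\|f(\xi)\|+2a^2 .
$$
Inserting these bounds proves (4). ∎

### A.3 Proof of Lemma 3

Let $e$ be the last coordinate vector of $\mathbb R^{n+1}$. Put $\hat T=T(D\times\mathbb R_+)$, $T=T(D)$ and $h=H(e)$, so that $\hat T\ge\max(T,h)$. By (F4), both $\hat T-T$ and $\hat T-h$ have $L^2$ norm $\lesssim\sqrt\delta$.

Let $X$ be the maximizer from Lemma 1 for $D\times\mathbb R_+$, and let $z$ be its last coordinate. Let $\hat\lambda$ and $\lambda$ be the maxima of $x^\top Ax$ over the unit vectors of $D\times\mathbb R_+$ and $D\times\{0\}$. If $z>0$, both directions $\pm e$ are feasible at $X$, so $e^\top(A-\hat\lambda I)X=0$. Evaluating the form $A-\hat\lambda I$ at $X-ze\in D\times\{0\}$ gives
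$$
(1-z^2)(\hat\lambda-\lambda)\le z^2(\hat\lambda-e^\top Ae).\tag{10}
$$
This also holds when $z=0$. We translate it into each model.

- In (GOE), (10) reads $(1-z^2)(\hat T-T)\le z^2(\hat T-h)$. Also $\hat T\ne0$ almost surely, because the trace of $W$ is Gaussian and independent of its traceless part.
- In (max), the right side acquires the factor $(\hat T+h)/(\hat T+T)\le2$, and $\hat T>0$ almost surely.
- In (min), the factor is $|\hat T+h|/|\hat T+T|\le2|h|/|\hat T|$. By (F4), $\mathbb E\hat T\le-\sqrt{m-1}+\sqrt{\delta+3/2}$. Since $m\ge(1+\eta)\delta$, Gaussian concentration gives $|\hat T|\gtrsim\sqrt m$ and $|h|\le2\sqrt m$, except with exponentially small probability.

On $\{\hat T\ne0\}$, write $\Xi=(\xi,\zeta)$. Lemma 1 gives $z^2=\zeta_+^2/(\|\Pi_D\xi\|^2+\zeta_+^2)$. By the same lemma and Gaussian concentration, $\mathbb E[z^4;\hat T\ne0]\lesssim\delta^{-2}$, and the event $\{z^2>1/2,\ \hat T\ne0\}$ has exponentially small probability.

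Outside an event of exponentially small probability we thus have $\hat T\ne0$ and $\hat T-T\lesssim z^2(\hat T-h)$. The Cauchy–Schwarz inequality, applied on this event and on its complement, gives $\mathbb E(\hat T-T)\lesssim\delta^{-1/2}$. ∎

## Appendix B: Proof of Theorem 3

*Statement 1 implies statement 2.* We have $\gamma_\delta\asymp\delta^{-1/6}$, so Theorem 2 gives
$$
\mathbb E|T(C)-T(L)|/\gamma_\delta=O\big((\tau+\log\delta)/\delta^{1/3}\big)\to0 .
$$
With $\ell=\lceil\delta\rceil$, we have $T(L)\sim T_\ell$, $\mu_\ell-\mu_\delta=o(\gamma_\delta)$ and $\gamma_\ell/\gamma_\delta\to1$. Now apply (1). Statement 2 clearly implies statement 3.

*Statement 3 implies statement 1.* Suppose that statement 3 holds and statement 1 fails. Along a subsequence,
$$
\tau/(2\sqrt\delta\,\gamma_\delta)\to\sigma\in(0,\infty],
$$
and in particular $\tau\to\infty$. By (F1), $V/\delta\to1$ in probability and
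$$
\mu_V-\mu_\delta=(V-\delta)/(2\sqrt\delta)+O_{\mathbb P}(\delta^{-1/2}).
$$
The limit (1) holds along every sequence $k$ with $k/\delta\to1$. Conditioning on $V$ and using (F3), we find that $(T_V-\mu_V)/\gamma_V$ and $(V-\delta)/\tau$ converge jointly to independent variables $\mathrm{TW}$ and $Z\sim\mathcal N(0,1)$.

If $\sigma<\infty$, divide $T_V-\mu_\delta$ by $\gamma_\delta$, which gives the limit $Y_0=\mathrm{TW}+\sigma Z$. If $\sigma=\infty$, divide it by $\tau/(2\sqrt\delta)$, which gives the limit $Y_0=Z$.

Normalize $T(C)$ in the same way. As in Appendix A.3, $\mathbb P(T(C)=0)\to0$. By Theorem 1 the normalized statistic is tight, and every subsequential limit $Y$ has a continuous law with
$$
\mathbb P(Y_0>t)\le\mathbb P(Y>t)\le2\,\mathbb P(Y_0>t)\qquad\text{for all }t .
$$
By statement 3 and the convergence of types theorem, $Y\overset d=a_0\mathrm{TW}+b_0$ with $a_0>0$. It is known that $\log\mathbb P(\mathrm{TW}>t)=-\frac23t^{3/2}+O(\log t)$ as $t\to\infty$ [25]. Therefore
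$$
\log\mathbb P(Y_0>t)=-\tfrac23(t/a_0)^{3/2}+O(\sqrt t).\tag{11}
$$

This is impossible if $Y_0=Z$. If $Y_0=\mathrm{TW}+\sigma Z$, then for every $\kappa\in(0,1)$,
$$
\mathbb P(Y_0>t)\le\mathbb P(\mathrm{TW}>(1-\kappa)t)+\mathbb P(\sigma Z>\kappa t),
$$
so (11) forces $a_0\le1$. On the other hand,
$$
\log\mathbb P(Y_0>t)\ge\log\mathbb P(Z>\sigma\sqrt t)+\log\mathbb P(\mathrm{TW}>t-\sigma^2\sqrt t)=-\tfrac23t^{3/2}+\tfrac12\sigma^2t+O(\sqrt t).
$$
This contradicts (11) for every $a_0\le1$. ∎

## Appendix C: Proof of Theorem 1

### C.1 Counting local maxima and the upper bound

We show that (6) is an equality. Let $F$ be a face of a polyhedral cone $C$, with span $E$. Suppose that $x=\pm X_E$ lies in $\operatorname{ri}F$ and that $R(x)\in N_F$. Put $\lambda=x^\top Ax$, so that $R(x)$ is a positive multiple of $(A-\lambda I)x$. Since $R(X_E)$ is Gaussian in $E^\perp$, we may discard a null event and assume that $R(x)$ is an interior point of $N_F$ in $E^\perp$.

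Let $x+h\in C$, and split $h=h_E+h_\perp$ along $E$ and $E^\perp$. The vector $h_\perp$ has non-positive inner product with all of $N_F$. Hence $\langle(A-\lambda I)x,h_\perp\rangle\le-\kappa\|h_\perp\|$ for some $\kappa>0$ that does not depend on $h$. Since $A_E\preceq\lambda I$,
$$
(x+h)^\top(A-\lambda I)(x+h)\le-2\kappa\|h_\perp\|+O(\|h\|\,\|h_\perp\|)\le0
$$
for small $h$. So $x$ is a local maximizer, and equality holds in (6).

Taking $\psi$ to be the indicator that the value lies in $B$, and summing over the $k$-dimensional faces, proves the first statement. Summing over $k$ gives $\mathbb P(T(C)\in B)\le2\mathbb P(T_V\in B)$ for polyhedral cones.

For a general cone, take increasing polyhedral cones $C_j\subseteq C$ with dense union. Then $T(C_j)\to T(C)$ and $v_k(C_j)\to v_k(C)$. The inequality passes to the limit for open $B$, and then to Borel $B$ by outer regularity.

### C.2 The lower bound

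Since $T(C)\ge T(C_j)$, it suffices to show $\mathbb P(T(C)<t)\le\mathbb P(T_V<t)$ for polyhedral $C$. This is trivial for $t\le0$ in (max) and for $t>0$ in (min). By left continuity we may also assume $t\ne0$. Let $\lambda\ne0$ be the level of the quadratic form that corresponds to $t$, namely $2t$, $t^2$ or $-t^2$.

Let $g$ be independent of $A$. On $\{T(C)<t\}$, the function
$$
x\mapsto2\langle g,x\rangle-x^\top(\lambda I-A)x
$$
tends to $-\infty$ as $\|x\|\to\infty$ in $C$. It therefore has a maximizer, with some active face $F$ and span $E$, possibly $E=\{0\}$. The second-order condition gives $A_E\preceq\lambda I$. Almost surely $\lambda$ is not an eigenvalue of any of the finitely many compressions, so $A_E\prec\lambda I$. The first-order conditions then read
$$
x_E:=(\lambda I-A_E)^{-1}\Pi_Eg\in\operatorname{ri}F,\qquad r_E:=\Pi_{E^\perp}(g+Ax_E)\in N_F.\tag{12}
$$

Now fix a face $F$ of dimension $k$. The event $\{A_E\prec\lambda I\}$ has probability $\mathbb P(T_k<t)$. Conditionally on it, the law of $(x_E,r_E)$ is invariant under separate orthogonal maps of $E$ and $E^\perp$. Each of the two vectors is almost surely non-zero unless its space is trivial. Their directions are thus independent and uniform, like those of $\Pi_Eg$ and $\Pi_{E^\perp}g$. So (12) has conditional probability $\mathbb P(\Pi_Cg\in\operatorname{ri}F)$. A union bound over the faces gives
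$$
\mathbb P(T(C)<t)\le\sum_{k=0}^nv_k(C)\,\mathbb P(T_k<t)=\mathbb P(T_V<t).\qquad∎
$$
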